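# Long plateaus end in a single neuron: the implicit curriculum on arbitrary tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive distillation works best from a checkpoint taken while the teacher is leaving a plateau. Panigrahi et al. (2024) attributed this to an *implicit curriculum*. They observed it in ordinary training and analyzed it for a teacher that takes one gradient step on sparse parity. We prove that the plateau itself forces the curriculum. Let a two-layer ReLU teacher of any width $m$, with random outer weights, be trained on an arbitrary task by gradient flow on the hinge loss, both layers at once. If its initial plateau outlasts its phase transition by a factor of about $\log^2 m$, then during the transition the whole teacher is uniformly close to **one neuron**. A student copies this neuron from a number of labels that does not depend on the dimension, the width or the length of the plateau. The collapse also holds for parallel attention heads, and a version holds for noisy minibatch SGD with dropout in any architecture. As applications, one checkpoint reduces the cost of learning parities of linear size from exponential to polynomial, and the checkpoints of a teacher trained in rounds make every large-margin two-layer network learnable in polynomial time.

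## 1 Introduction

A student often learns more from an unfinished teacher than from a finished one. Panigrahi, Liu, Malladi, Risteski and Goel (2024) located the useful moment. On sparse parity and on context-free grammars, the best checkpoint lies inside the teacher's phase transition. On parity, the teacher at that moment is strongly correlated with single input coordinates, although the label has no such correlation.

This is puzzling. Nothing in the objective asks the teacher to be easy to imitate. Each neuron is easy to learn, but a wide teacher adds up many of them, and their easy components can cancel. The existing analysis covers one task and one gradient step, so it contains neither a plateau nor a transition. It leaves open why a teacher trained in the usual way should pass through an easy function, and on which tasks.

We give an answer that uses no structure of the task.

1. **A long plateau ends in one neuron.** For any task, width and first-layer initialization, a sharp first transition is the work of a single unit, with high probability (Theorem 3.1). The hypothesis can be read off the loss curve. The initialization scale need not tend to zero. Theorem 3.3 gives a counterpart for other losses and architectures.

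2. **One checkpoint lets the student skip the plateau.** Finding a neuron that correlates with the labels is a hard search problem. Fitting labels produced by a neuron is a convex problem (Proposition 3.2). This gives exponential savings on parity (Theorem 4.1). With several checkpoints of a teacher trained in rounds, it gives polynomial-time learning of all two-layer targets with a margin (Theorem 4.2).

**Related works.** Gupta and Karmalkar (2025) obtain a curriculum for sparse parity from the hidden layer of a teacher trained in two stages. Boix-Adserà (2024) distills decision trees using access to internal representations. Our students see only outputs.

That few neurons drive a transition has been observed on parity (Merrill et al., 2023), and Edelman et al. (2023) interpret width as a supply of lottery tickets. Kunin et al. (2025) model training as activating one neuron at a time, and prove the model correct for diagonal linear networks at vanishing initialization. Town et al. (2026) prove incremental learning for ReLU networks on orthogonal data. Kumar (2026, Appendix U.5) proposes a one-neuron exit from the plateau for a cubic target and leaves it unproved. Results for general data show that neurons align with certain directions (Maennel et al., 2018; Boursier and Flammarion, 2025). They allow many directions to grow together, which is exactly what would destroy the curriculum. We know of no earlier theorem that excludes this for arbitrary tasks.

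**Outline.** Section 2 defines the teacher and the student. Section 3 states the general results, and Section 4 applies them. Section 5 discusses limitations. Complete proofs are in the appendix.

## 2 Preliminaries

**Task and teacher.** A task is a distribution of inputs $x$ and labels $y\in\{\pm1\}$. The labels may be noisy. With $\sigma(z)=\max(z,0)$ and a scale $\alpha\in(0,1]$, the teacher is a sum of $m\ge2$ *units*,

$$f(x)=\frac{\alpha}{m}\sum_{j=1}^m a_j\,\sigma\big(\langle w_j,h_{\xi_j}(x)\rangle\big),\qquad \|h_\xi(x)\|\le1 .$$

The choice $h_\xi(x)=x$ gives a two-layer MLP, whose units are neurons. One may also take $h_\xi$ to be an attention head with query–key matrix $\xi$, or a deep subnetwork with normalized output.

Write $V(w,\xi)=\mathbb E[y\,\sigma(\langle w,h_\xi(x)\rangle)]$. So that gradient flow is well defined, we assume that $\nabla V$ is locally Lipschitz on $\{w\ne0\}$. For an MLP this holds when $x$ has a bounded density on the ball or the sphere, and hence after an arbitrarily small perturbation of the inputs. No bound below depends on the Lipschitz constant. A unit that reaches $w=0$ stays there, following the convention $\sigma'(0)=0$.

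**Training.** At time zero, the unit vectors $w_j$, the parameters $\xi_j$ and the signs of the $a_j$ are arbitrary. Independently of these, the magnitudes $|a_j|$ are i.i.d. standard Gaussians conditioned to exceed $1$. The inequality $|a_j|\ge\|w_j\|$ is the usual condition that keeps the outer signs fixed (Boursier and Flammarion, 2025). All parameters then follow gradient flow on the hinge loss $L=\mathbb E\max(0,1-yf(x))$, at speed $m/\alpha$. The checkpoint at time $t$ is $f_t$.

**Definition 2.1 (Mass, edge and sharpness).** The teacher's *mass* and *edge* are

$$N(t)=\frac\alpha m\sum_j a_j(t)^2,\qquad \rho(t)=\frac{\mathbb E[yf_t(x)]}{N(t)} .$$

Let $T_\epsilon$ be the first time at which $N\ge\epsilon$. The *sharpness* of the run is $T_\epsilon\,\rho(T_\epsilon)$, or $0$ if $T_\epsilon=\infty$.

Up to time $T_1$ we have $\frac{d}{dt}\log N=2\rho$ (Lemma B.1). So $T_\epsilon$ is the length of the plateau, $1/\rho(T_\epsilon)$ is the time scale of the transition, and the sharpness is their ratio. Since $N(t)=N(0)+2\int_0^t(1-L)$, the sharpness is determined by the initial mass and the loss curve.

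**Supervision.** A *teacher label* from $f$ is a pair $(x,\tilde y)$ with a fresh input $x$, where $|\tilde y|\le1$ and $\mathbb E[\tilde y\mid x]=\tanh f(x)$. One class sampled from $\mathrm{softmax}(f(x),-f(x))$ is an example.

## 3 The implicit curriculum on arbitrary tasks

Throughout, $\epsilon,\delta\in(0,1/4]$, and $\tilde O$ hides factors polylogarithmic in $1/\epsilon$ and $1/\delta$ only.

### 3.1 The teacher collapses onto one unit

**(R1) A sharp transition is made by one unit.**

**Theorem 3.1.** There is a number

$$K=\tilde O\!\left(\frac{\log m\cdot\log(m/\alpha)}{\epsilon^2\delta}\right),$$

depending only on $m,\alpha,\epsilon,\delta$, such that for every task the following holds with probability at least $1-\delta$ over the initial magnitudes $|a_j|$. If the sharpness is at least $K$, then $T_1<\infty$ and some unit $j$ satisfies

$$\frac\alpha m\sum_{l\ne j}a_l(T_1)^2\le3\epsilon .$$

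In that case there are a sign $s$, a vector $\|v\|\le1$ and a parameter $\xi$ with

$$\sup_x\big|f_{T_1}(x)-s\,\sigma(\langle v,h_\xi(x)\rangle)\big|\le3\epsilon,\qquad \mathbb E[yf_{T_1}(x)]\ge\rho(T_\epsilon).$$

*Proof sketch.* Until time $T_1$ we have $|f|<1$. The hinge loss is then linear, and the units evolve independently. The inner parameters of a unit follow a path that can be arbitrarily complicated, and we never analyze it. We use only that the outer weight sets the *speed* along this path without changing the path.

A convexity argument shows that the initial speed matters for a logarithmic fraction of the journey. A slightly larger $|a_j(0)|$ is almost equally likely, and it makes the unit arrive earlier by an amount proportional to the whole journey. So the *expected* mass gained by the teacher changes little in any window that is short compared with the elapsed time.

By independence, it is then unlikely that two units grow in the same short window. A second-moment bound makes this uniform over windows, and also rules out a crowd of units each growing a little. On the other hand, the edge never decreases, so a teacher with large sharpness goes from mass $\epsilon$ to mass $1$ inside one such window. One unit must supply that growth. The full proof is in Appendix B.1–B.3. ∎

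*Remark.* A plateau of logarithmic length is necessary. Let $\rho^*=\sup|V|/\|w\|$. Then $|a_j(t)|\le|a_j(0)|e^{\rho^*t}$. If $\rho^*T_1\le\frac14\log m$, unit $j$ has mass at most $a_j(0)^2/\sqrt m$ at time $T_1$.

**(R2) The student inherits the teacher's edge.** For an MLP, the collapsed checkpoint is easy to learn under every input distribution.

**Proposition 3.2.** Let $\|x\|\le1$, $|f|\le1$ and $\beta\in(0,1]$. Suppose that $|f(x)-s\,\sigma(\langle v,x\rangle)|\le\beta$ for all $x$, where $s=\pm1$ and $\|v\|\le1$. From $2\lceil\beta^{-2}\rceil$ teacher labels, projected SGD with batch size one on a convex loss produces a one-neuron student $f_{\mathcal S}$ with

$$\mathbb E|f_{\mathcal S}(x)-f(x)|\le15\sqrt\beta .$$

The expectation is over $x$ and the student's training.

Fix a target edge $\rho$ and take $\epsilon$ to be a small constant times $\rho^2$. If the teacher has edge $\rho$ at the end of a long plateau, then $O(\rho^{-4})$ labels from $f_{T_1}$ give a student whose expected correlation with $y$ is at least $\rho/2$. This count is the same however long the teacher searched.

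### 3.2 Other losses, optimizers and architectures

**(R3) With dropout, the collapse needs no assumption on the units.** The proof of Theorem 3.1 needs units that are nearly independent and run on random clocks. Gradient noise can supply the first property, and dropout the second.

Consider any $m$ blocks of parameters $\theta_1,\dots,\theta_m$ in any model, for example the small neurons of one layer. Start from any state and let

$$\theta_j^{t+1}=\theta_j^t+b_j^t\,(G_j^t+\nu z_j^t).$$

Here the masks $b_j^t\in\{0,1\}$ are independent fair coins, and the $z^t_j$ are independent standard Gaussian vectors. The proposed update $G_j^t$ may depend on the past, the current minibatch and the current masks.

Fix measurable vector fields $\bar G_j$ at step $0$. The intended choice is the population update of unit $j$ with the rest of the model held still. Call the run *flat until step $T$* if

$$\sum_{t<T}\sum_j b_j^t\,\|G_j^t-\bar G_j(\theta_j^t)\|^2\le\delta^2\nu^2 .$$

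Fix also a measurable function $M$ with values in $[0,1]$, and call $X_j(t)=\max_{t'\le t}M(\theta_j^{t'})$ the *size* of unit $j$.

**Theorem 3.3.** There is $K'=\tilde O(\epsilon^{-4}\delta^{-2}\log m)$ such that, for every integer $W\ge1$, the following holds with probability at least $1-2\delta$. For every $T\ge K'W^2$, if the run is flat until step $T$ and $\sum_jX_j(T-W)\le\epsilon$, then some $j$ satisfies

$$\sum_{l\ne j}X_l(T)\le2\epsilon .$$

On the initial plateau, flatness follows from polynomial choices of the hyperparameters. Take $f=\frac\kappa\Gamma\sum_ja_j\sigma(\langle w_j,x\rangle)$ and $M(\theta)=\min(1,\|\theta\|^2/\Gamma)$. Train on the cross-entropy loss with batch size $B$ and step size $\eta\Gamma/\kappa$. Let $\bar G_j$ be the population update with the loss derivative evaluated at $f=0$.

While $\sum_j\|\theta_j\|^2\le\Gamma$, we have $|f|\le\kappa$. Each step then adds at most $2\eta^2\Gamma(\kappa^2+1/B)$ to the flatness sum in expectation. By Markov's inequality, the run is flat throughout this phase, up to a horizon $T_{\max}$, with probability $1-\delta$, provided

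$$\kappa^2+1/B\le\frac{\delta^3\nu^2}{2\eta^2\Gamma T_{\max}}.$$

This covers Boolean inputs and every initialization. The logits have size $\kappa$, so the student should read them at a correspondingly low temperature.

## 4 From one neuron to the whole task

### 4.1 A case study with parity

Let $x$ be uniform on the unit sphere of $\mathbb R^d$, and let $y=\prod_{i\in S}\mathrm{sign}(x_i)$ with $|S|=k$. The signs of $x$ are uniform and independent of its magnitudes, so this is the $(d,k)$-parity problem.

At zero temperature, a teacher that has solved the task supplies only the labels. From labels, a statistical query algorithm with $Q$ queries of tolerance $\tau$ needs $Q/\tau^2=\Omega\big(\binom dk\big)$ (Kearns, 1998; Blum et al., 1994).

**(R4) One checkpoint removes the exponential cost.**

**Theorem 4.1.** Let $k$ be even with $4\le k\le d/16$. Take an MLP teacher with $d\le m\le\exp(d^{1/3})$ and $\alpha=1/d$. Draw the $w_j(0)$ uniformly from $\{\pm1\}^d/\sqrt d$ and the outer signs uniformly, all independently. With probability $1-o(1)$ as $d\to\infty$, the time $T_1$ is finite and teacher labels from $f_{T_1}$ satisfy

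$$2d\,|\mathbb E[\tilde yx_i]|\ge\frac{0.6}{\sqrt k}\quad(i\in S),\qquad 2d\,|\mathbb E[\tilde yx_i]|\le\frac{0.2}{\sqrt k}\quad(i\notin S).$$

Hence the $k$ largest empirical correlations among $O(kd\log d)$ teacher labels identify $S$ with probability $1-o(1)$.

This establishes, for a jointly trained teacher, the rise in degree-one correlations that Panigrahi et al. measured during the transition. For $k=d/16$ the student needs $O(d^2\log d)$ labels, while the lower bound above is $2^{\Omega(d)}$.

*Remark.* The random outer magnitudes are essential. If they are all equal, the growing units in this example move in step and have independent signs. The normalized correlations are then $O(m^{-1/2})$. The same cancellation affects the one-step teacher of Panigrahi et al., whose width-independent correlation bound is derived after fixing the signs of every neuron. We do not use that bound.

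### 4.2 Every two-layer target

A general target needs many neurons, and therefore several transitions. We obtain them from a teacher trained in rounds, as in boosting. We also write each outer weight as a product of two parameters, which removes the need for a plateau hypothesis.

Start from $F_0=0$. In round $i$, reweight the data in proportion to $e^{-yF_{i-1}(x)}$ and create a fresh block

$$f=\alpha\sum_{j=1}^m a_jb_j\,\sigma(\langle w_j,x\rangle).$$

Each $\theta_j=(a_j,b_j,w_j)$ independently gets a uniform direction and an independent norm uniform on $[1,2]$. Train all parameters of the block by gradient flow on the reweighted hinge loss until $\alpha\sum_j|a_jb_j|\|w_j\|=1$. Then save the checkpoint $F_i=F_{i-1}+\gamma f$.

**(R5) Progressive distillation learns every two-layer network with a margin.**

**Theorem 4.2.** Let $x$ have any bounded density on the unit ball of $\mathbb R^d$. Suppose that $y\sum_lc_l\,\sigma(\langle u_l,x\rangle)\ge\rho>0$ almost surely, for some unit vectors $u_l$ and coefficients with $\sum_l|c_l|\le1$. There are $m,\alpha,\gamma$, depending only on $d,\rho,\epsilon$, for which the following holds.

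Let $n=O(\rho^{-2}\log(1/\epsilon))$. Given the logits of $F_1,\dots,F_n$ on $\mathrm{poly}(1/\rho,1/\epsilon)$ random inputs, a two-layer student of width $n$ reaches expected classification error at most $\epsilon$. It visits the checkpoints in order and runs in time $d\cdot\mathrm{poly}(1/\rho,1/\epsilon)$.

Here the teacher's width is exponential in $d$, and the student's does not depend on $d$. After appending a constant coordinate and perturbing the inputs slightly, the class contains all parities with $\rho=1/\mathrm{poly}(d)$. From labels alone, its statistical query complexity is therefore $2^{\Omega(d)}$.

## 5 Discussions

The results explain why the checkpoint should be chosen inside a sharp transition. During a long search the units drift out of step, so the first to succeed is briefly alone in the output.

**Later transitions.** Theorem 3.1 stops at $T_1$ and does not show that the teacher goes on to solve the task. Theorem 3.3 can be applied on later plateaus, but flatness is then a hypothesis. Older units may also react to the new one and mask it. Theorem 4.2 avoids both issues by freezing earlier blocks. Whether a student can follow every transition of one uninterrupted run remains open.

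**Small batches.** The student of Proposition 3.2 uses batch size one, but our teachers use population gradients or large batches. Minibatch noise is shared between units and could synchronize them. Handling it may require an assumption on the task.

**Attention heads.** For a teacher made of parallel heads, Theorem 3.1 shows that a one-head student can represent the checkpoint. We prove efficient learning only for neurons.

## References

- E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. 2020.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.
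- B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning. NeurIPS 2023.
- S. Fahlman, C. Lebiere. The cascade-correlation learning architecture. NIPS 1989.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.
- S. Gupta, S. Karmalkar. Efficient knowledge distillation via curriculum extraction. arXiv:2503.17494, 2025.
- S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NIPS 2011.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- A. Kumar. Awakening of the Buddha: subspace learning during population-loss plateaus. arXiv:2609.39408, 2026.
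- D. Kunin et al. Alternating gradient flows. NeurIPS 2025.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. 2018.
- W. Merrill, N. Tsilivis, A. Shukla. A tale of two circuits. 2023.
- A. Panigrahi, B. Liu, S. Malladi, A. Risteski, S. Goel. Progressive distillation induces an implicit curriculum. arXiv:2410.05464, 2024.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazic. Mildly overparameterized ReLU networks on orthogonal data. arXiv:2605.27097, 2026.

# Appendix

## A Overview of the appendix

Appendix B proves the results of Section 3, and Appendix C proves those of Section 4.

**Additional related works.** Several tools are borrowed.

- The conservation law in Lemma B.1 is standard (Du et al., 2018). The monotonicity of the edge parallels that of the normalized margin (Lyu and Li, 2020).
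- Shifting a random variable with an exponential tail, as in Lemma B.2, is the device behind follow-the-perturbed-leader (Kalai and Vempala, 2005).
- Comparing noisy gradient runs by relative entropy follows Abbe and Sandon (2020).
- The student is an online form of GLM-tron (Kakade et al., 2011).
- The outer loop of Theorem 4.2 is AdaBoost (Freund and Schapire, 1997). Training a pool of candidate units goes back to Fahlman and Lebiere (1989), who select the winner explicitly.

Glasgow et al. (2025, Section 5.3) argue informally that trainable outer weights can separate finite networks from their mean-field limit on single-index targets.

## B Proofs of results in Section 3

Fix

$$R=2\log(2e/\delta),\qquad \Delta=\frac{\epsilon^2\delta}{16R^2}.$$

In B.1–B.3, let $\Gamma=m/\alpha$.

### B.1 Analysis of one unit

The *decoupled flow* is

$$\dot a=V(w,\xi),\qquad(\dot w,\dot\xi)=a\,\nabla V(w,\xi).$$

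For one unit, put $A=a(0)^2>1$, $U=\mathrm{sign}(a(0))V$ and $\lambda=U/\|w\|$. Homogeneity gives $\langle w,\nabla_wU\rangle=U$. Also $|U|\le\|w\|$.

**Lemma B.1.** The decoupled flow exists for all time and has the following properties.

1. $a^2=A-1+\|w\|^2$.
2. The pair $(w,\xi)$ follows the gradient ascent path of $U$, whose parameter $s$ advances at rate $ds/dt=|a|$. The path does not depend on $A$.
3. The quantities $aV$ and $(\|w\|^2-1)_+$ are nondecreasing. While $w\neq0$, so is $\lambda$, and $\frac d{dt}\log(|a|+\|w\|)=\lambda$.
4. For the whole network, $\dot N=2\rho N$, and $\rho\le1$ is nondecreasing.

The teacher agrees with the decoupled flow up to time $T_1$.

*Proof.* We have $\frac d{dt}(a^2-\|w\|^2)=2aV-2a\langle w,\nabla_wV\rangle=0$. This gives (1). In particular $a$ never vanishes, which gives (2).

Use primes for derivatives in $s$. Then $(\|w\|^2)'=2U$ and $U'=\|\nabla U\|^2$. Hence $\|w\|\le1+s$ and $\int_0^s\|\nabla U\|^2\le2+s$. So the path has finite length on bounded intervals, and it continues unless it stops at $w=0$. As $ds/dt\le\sqrt A+1+s$, there is no blow-up in $t$.

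The function $\|w\|^2-1$ is convex in $s$ and starts at zero, so its positive part is nondecreasing. By Cauchy–Schwarz, $\|\nabla U\|\ge|\lambda|$. Therefore

$$\lambda'=\frac{\|\nabla U\|^2-\lambda^2}{\|w\|}\ge0,\qquad \frac d{dt}(aV)=V^2+a^2\|\nabla V\|^2\ge2V^2 .$$

Adding $\frac d{dt}|a|=\lambda\|w\|$ and $\frac d{dt}\|w\|=\lambda|a|$ completes (3).

Let $c=\mathbb E[yf]=\Gamma^{-1}\sum_ja_jV_j$. Then $\dot N=2c$, and by Cauchy–Schwarz

$$\dot c\ge2\Gamma^{-1}\sum_jV_j^2\ge2c^2/N.$$

So $\dot\rho=\dot c/N-2c^2/N^2\ge0$. By (1), $|f|\le N$, which gives $\rho\le1$. It also shows that the hinge loss equals $1-c$ near the trajectory while $N<1$. The gradient flow of $1-c$ at speed $\Gamma$ is the decoupled flow. ∎

From now on we run the decoupled flow forever. We condition on all initial values except the magnitudes $|a_j(0)|$, so the units are independent. Put

$$\ell=\log(e+\sqrt\Gamma),\qquad\bar A=1+2\log(m/\Delta),\qquad u=\frac{\Delta}{480\,\bar A\,\ell}.$$

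**Lemma B.2 (Arrival times are spread out).** For $z\in(0,\Gamma]$, let $\tau$ be the first time at which a given unit has $\|w\|^2=1+z$. For every $t>0$,

$$\Pr[\tau\le e^{2u}t]\le(1+\Delta)\Pr[\tau\le t]+\Delta/m .$$

*Proof.* Whether the path reaches this level does not depend on $A$. If it does not, there is nothing to prove. Otherwise let $s_z$ be the first parameter at which it does. Then

$$\tau(A)=\int_0^{s_z}\frac{ds}{\sqrt{A-1+\|w(s)\|^2}},\qquad-\frac{d\tau}{dA}=\frac12\int_0^{\tau}\frac{dt}{a(t)^2}.$$

By Lemma B.1(3), $\log(|a|+\|w\|)$ is convex in $t$. At time $\tau$,

$$|a|+\|w\|=\sqrt{A+z}+\sqrt{1+z}\le(\sqrt A+1)(1+\sqrt\Gamma).$$

So this logarithm rises by at most $\ell$ over $[0,\tau]$. By convexity, it stays at most $1$ above its initial value on $[0,\tau/\ell]$. On that interval $|a|\le2e\sqrt A$. Since $8e^2<60$,

$$-\frac{d\log\tau}{dA}\ge\frac1{60A\ell}.$$

For $A\le\bar A$, integrating gives $\tau(A+\Delta/2)\le e^{-2u}\tau(A)$.

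The density of $A$ on $(1,\infty)$ is $q(A)\propto A^{-1/2}e^{-A/2}$. Its logarithmic derivative lies in $[-1,-1/2]$. Hence $q(A)\le e^{\Delta/2}q(A+\Delta/2)$, and $\Pr[A>\bar A]\le e^{-(\bar A-1)/2}=\Delta/m$. Finally,

$$\Pr[\tau\le e^{2u}t,\ A\le\bar A]\le\int\mathbf 1\{\tau(A+\Delta/2)\le t\}\,q(A)\,dA\le e^{\Delta/2}\Pr[\tau\le t],$$

and $e^{\Delta/2}\le1+\Delta$. ∎

### B.2 Independent units do not grow together

**Lemma B.3.** Let $X_1,\dots,X_m$ be independent nondecreasing processes with values in $[0,1]$, and let $\mu(t)=\sum_j\mathbb EX_j(t)$. Suppose that times $t_0<t_1<\cdots$ satisfy

$$\mu(t_{i+2})\le(1+\Delta)\mu(t_i)+\Delta\quad\text{for all }i.\tag{1}$$

With probability at least $1-\delta$, for every $i$ with $\sum_jX_j(t_i)\le1$ there is a $j$ such that

$$\sum_{l\ne j}\big(X_l(t_{i+2})-X_l(t_i)\big)\le\epsilon .$$

*Proof.* The set $I=\{i:\mu(t_i)\le R\}$ is an initial segment. If there is a first index $i^*$ outside it, then $e^{-x}\le1-x/2$ on $[0,1]$ gives

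$$\Pr\Big[\sum_jX_j(t_{i^*})\le1\Big]\le e\prod_j\mathbb Ee^{-X_j(t_{i^*})}\le e^{1-R/2}=\delta/2 .$$

Outside this event, monotonicity shows that only indices in $I$ matter.

For $i\in I$, let $D_{ij}=X_j(t_{i+2})-X_j(t_i)$ and $h_i=\mu(t_{i+2})-\mu(t_i)$. By (1), $h_i\le2R\Delta$ and $\mu(t_{i+2})\le2R$. Telescoping separately over even and odd $i$ gives $\sum_{i\in I}h_i\le4R$. By independence,

$$\mathbb E\sum_{i\in I}\sum_{j\ne l}D_{ij}D_{il}\le\sum_{i\in I}h_i^2\le8R^2\Delta=\epsilon^2\delta/2 .$$

By Markov's inequality, the sum is at most $\epsilon^2$ except with probability $\delta/2$.

Now fix $i\in I$, let $D=\sum_lD_{il}$, and let $j$ maximize $D_{ij}$. Then

$$(D-D_{ij})^2\le\sum_lD_{il}(D-D_{ij})\le\sum_lD_{il}(D-D_{il})\le\epsilon^2 .\qquad∎$$

### B.3 Proof of Theorem 3.1

Let

$$X_j(t)=\min\{1,(\|w_j(t)\|^2-1)_+/\Gamma\},\qquad t_i=e^{iu}.$$

These processes are independent and nondecreasing. The event $X_j(t)\ge z/\Gamma$ is the event that unit $j$ reaches $\|w\|^2=1+z$ by time $t$. Averaging Lemma B.2 over $z\in(0,\Gamma]$ and summing over $j$ gives (1). We work on the event of Lemma B.3.

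Set $K=\log(1/\epsilon)/(2u)$. This is at least $1$ and has the claimed size. Suppose that $T_\epsilon\rho(T_\epsilon)\ge K$. Since $\rho\le1$, we have $T_\epsilon\ge1$. In particular $N(T_\epsilon)=\epsilon$ and $\alpha\le N(0)<\epsilon$. By Lemma B.1(4),

$$T_1-T_\epsilon\le\frac{\log(1/\epsilon)}{2\rho(T_\epsilon)}\le uT_\epsilon .$$

Choose $i$ with $t_i\le T_\epsilon<t_{i+1}$. Then $T_1\le t_{i+2}$, and $\sum_jX_j(t_i)\le N(T_\epsilon)\le1$. Let $j$ be the unit given by Lemma B.3.

Up to time $T_1$ the truncation in $X_l$ is inactive. So Lemma B.1(1) gives

$$a_l(T_1)^2\le a_l(T_\epsilon)^2+1+\Gamma\big(X_l(T_1)-X_l(T_\epsilon)\big).$$

Summing over $l\ne j$ and dividing by $\Gamma$ bounds the mass of these units by $\epsilon+\alpha+\epsilon\le3\epsilon$.

Take $v=|a_j|w_j/\Gamma$, $s=\mathrm{sign}(a_j)$ and $\xi=\xi_j$ at time $T_1$. Since $\|w_l\|\le|a_l|$ for all $l$, we get $\|v\|\le1$ and the uniform approximation. Finally, $\mathbb E[yf_{T_1}]=\rho(T_1)\ge\rho(T_\epsilon)$. ∎

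### B.4 Analysis for the student: proof of Proposition 3.2

Let $n=\lceil\beta^{-2}\rceil$ and $\psi=\tanh\circ\,\sigma$. The student takes $\hat s$ to be the sign of the mean of $n$ labels. It then starts from $u=0$ and makes $n$ updates on fresh labels,

$$u\leftarrow\Pi\big[u+\beta\,(\hat s\tilde y-\psi(\langle u,x\rangle))\,x\big],$$

where $\Pi$ projects onto the unit ball. This is SGD on a convex loss, because $\psi$ is nondecreasing. The output is $f_{\mathcal S}=\hat s\,\sigma(\langle u,\cdot\rangle)$ for $u$ chosen uniformly among the first $n$ iterates.

Let $q=\mathbb E\psi(\langle v,x\rangle)\ge0$, so that $|\mathbb E\tilde y-sq|\le\beta$. If $\hat s\ne s$, the empirical mean deviates from its expectation by at least $q-\beta$. Hence

$$q\Pr[\hat s\ne s]\le\beta+n^{-1/2}\le2\beta.$$

Put $v'=v$ if $\hat s=s$, and $v'=0$ otherwise. The misfit $b=\mathbb E_x|\hat s\tanh f(x)-\psi(\langle v',x\rangle)|$ then satisfies $\mathbb Eb\le3\beta$.

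Let $\mathcal E(u)=\mathbb E_x(\psi(\langle u,x\rangle)-\psi(\langle v',x\rangle))^2$. Since $\psi$ is nondecreasing and 1-Lipschitz, $(\psi(z)-\psi(z'))(z-z')\ge(\psi(z)-\psi(z'))^2$. So one update $u\mapsto u^+$ satisfies, conditionally on the past,

$$\mathbb E\|u^+-v'\|^2\le\|u-v'\|^2-2\beta\,\mathcal E(u)+4\beta b+4\beta^2 .$$

Summing over the updates, the chosen iterate has

$$\mathbb E\,\mathcal E(u)\le\frac1{2\beta n}+6\beta+2\beta\le9\beta.$$

Thus $\mathbb E|\tanh f_{\mathcal S}-\tanh f|\le3\sqrt\beta+3\beta\le6\sqrt\beta$. The claim follows because $\tanh'\ge0.4$ on $[-1,1]$. ∎

### B.5 Proof of Theorem 3.3

**The reference run.** First suppose that $G_j^t=\bar G_j(\theta_j^t)$ at every step. The units are then independent. Unit $j$ is a Markov chain that has made $B_t\sim\mathrm{Bin}(t,1/2)$ moves by step $t$, and the number of moves is independent of the chain. So $\mathbb EX_j(t)=\mathbb E\Psi_j(B_t)$ for a nondecreasing function $\Psi_j$ with values in $[0,1]$.

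Let $H=\sqrt{\log(m/\Delta)}$ and $t_0=\lceil(64HW/\Delta)^2\rceil$, and take $t\ge t_0$. By Hoeffding's inequality, $B_t>t/2+H\sqrt t$ has probability at most $\Delta/m$. For $0\le n\le t/2+H\sqrt t$,

$$\frac{\Pr[B_t=n]}{\Pr[B_t=n+2W]}=\prod_{r=0}^{2W-1}\frac{n+r+1}{t-n-r}\le\left(\frac{t/2+2H\sqrt t}{t/2-2H\sqrt t}\right)^{2W}\le e^{32HW/\sqrt t}\le1+\Delta .$$

Since $B_{t+2W}\le B_t+2W$, it follows that

$$\mathbb EX_j(t+2W)\le(1+\Delta)\,\mathbb EX_j(t)+\Delta/m.$$

Thus (1) holds for $t_i=t_0+iW$.

Take $K'=(64H/\Delta)^2+2$. If $T\ge K'W^2$, then $[T-W,T]\subseteq[t_i,t_{i+2}]$ for some $i$. On the event of Lemma B.3, the hypothesis $\sum_jX_j(T-W)\le\epsilon$ therefore implies $\sum_{l\ne j}X_l(T)\le2\epsilon$ for some $j$. This holds for all such $T$ at once.

**The true run.** Define a hybrid run that uses the true updates as long as the flatness sum, including the current step, is at most $\delta^2\nu^2$. From the first step at which this fails, it uses $\bar G$. The switch is decided before that step's noise is drawn.

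Given the past, the minibatch and the masks, a hybrid step and a reference step are Gaussians with the same covariance. By the chain rule, the relative entropy of the hybrid trajectory with respect to the reference trajectory is at most $\delta^2\nu^2/(2\nu^2)$. By Pinsker's inequality, their total variation distance is at most $\delta/2$.

So the implication proved for the reference run holds for the hybrid with probability at least $1-2\delta$. If the true run is flat until step $T$, it equals the hybrid up to that step. ∎

## C Proofs of results in Section 4

### C.1 Proof of Theorem 4.1

**The correlation function.** Write $x=z/\|z\|$ with $z$ standard Gaussian. Then $V(w)=\mathbb E[y\,\sigma(\langle w,z\rangle)]/\mathbb E\|z\|$. We use the identities

$$\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega,\qquad\mathbb E[\mathrm{sign}(z_1)e^{\mathrm itz_1}]=\mathrm i\sqrt{\tfrac2\pi}\;t\int_0^1e^{-t^2(1-r^2)/2}\,dr .$$

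The label is uncorrelated with constant and linear functions. Since $k$ is even, integrating over $\omega$ gives

$$V(w)=c_{d,k}\prod_{i\in S}w_i\cdot\mathbb E_r\Big[\Big(\sum_{i\notin S}w_i^2+\sum_{i\in S}(1-r_i^2)w_i^2\Big)^{-(k-1)/2}\Big],\tag{2}$$

where $c_{d,k}\ne0$ and $r$ is uniform on $[0,1]^S$.

By symmetry and uniqueness of the flow, each unit keeps equal magnitudes within $S$ and within its complement. Let $p=\|w_S\|^2/\|w\|^2$, which starts at $p_0=k/d$. The sets $p=0$ and $p=1$ are invariant, so no coordinate changes sign. By (2), $\lambda=\pm g(p)$ for a positive function $g$ such that $g(p)/p^{k/2}$ is nondecreasing. The sign is fixed in time and is a fair coin for each unit.

Negative units have $\|w\|\le1$ forever. Positive units grow at least exponentially, by Lemma B.1(3). So $T_1<\infty$ with probability at least $1-2^{-m}$.

**A positive unit waits and then grows quickly.** The expectation in (2) decreases in every $|w_i|$. This has two consequences. First, the off-support weights shrink, so $1-p\le1/\|w\|^2$. Second, $w_i\partial_iU\le U$ for $i\in S$. Since $\|w\|$ increases from $1$, the second fact gives

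$$\dot p\le2k\,\frac{|a|}{\|w\|}\,g(p)\le2k\sqrt A\,g(p).$$

Suppose that $\|w(t)\|^2\ge2$. Then $p(t)\ge1/2$, so $p$ has crossed $[p_0,2p_0]$. This crossing took time at least $1/(2d\sqrt A\,g(2p_0))$. Hence

$$t\,\lambda(t)\ge\frac{g(1/2)}{2d\sqrt A\,g(2p_0)}\ge\frac{(d/4k)^{k/2}}{2d\sqrt A}.\tag{3}$$

**The run is sharp.** Take $\epsilon=1/(20\sqrt k)$ and $\delta=1/\log d$. The tail bound in Lemma B.2 gives $\mathbb EA\le3$, and it gives $\max_jA_j\le1+4\log m$ with probability at least $1-1/m$. By Markov's inequality, $N(0)\le\epsilon/6$ with probability at least $1-18\alpha/\epsilon=1-o(1)$. Assume both events.

Since $d/4k\ge4$, the right side of (3) is at least $\Xi=c\,d^{5/6}2^k/k^2$, for an absolute constant $c>0$.

Let $T=T_\epsilon$. A unit with $\|w(T)\|^2\ge2A$ has $|a|\|w\|\ge a^2/2$, so (3) gives $T\,aV\ge\Xi a^2/2$ at time $T$. Every other unit has $a(T)^2\le3A$. Since $aV$ is nondecreasing, such a unit also has

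$$T\,(aV)(T)\ge\int_0^TaV\,dt=\frac{a(T)^2-A}2\ge-\frac12.$$

Summing over units,

$$T\rho(T)\ge\frac{\frac\Xi2\,(\epsilon-3N(0))-\frac\alpha2}{\epsilon}\ge\frac\Xi4-1 .$$

Here $K\le k\,d^{2/3}\,\mathrm{polylog}(d)$. So the sharpness exceeds $K$ for large $d$, uniformly in $k$, and Theorem 3.1 applies.

**The correlations.** The dominant unit has mass at least $1-3\epsilon$, so it is positive. For large $d$, its vector $v=|a_j|w_j/(md)$ has

$$\|v\|\ge1-3\epsilon-\frac{A_j}{md}\ge0.9.$$

Its off-support part has norm at most $(md)^{-1/2}\le1/d$. Therefore $|v_i|\ge0.8/\sqrt k$ for $i\in S$.

By symmetry, $\mathbb E[\sigma(\langle w,x\rangle)x]=w/(2d)$. So $2d\,\mathbb E[f_{T_1}(x)x]$ is within $3\epsilon=0.15/\sqrt k$ of $\pm v$.

To pass to teacher labels, use $|\tanh f-f|\le|f|^3/3$, together with $\|f_{T_1}\|_{L^4}\le\|x_1\|_{L^4}$ and $\mathbb Ex_1^4\le3/d^2$. By Hölder's inequality, replacing $f_{T_1}$ with $\tanh f_{T_1}$ changes each normalized correlation by at most $2/d$. This proves the two stated bounds.

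Finally, $\tilde yx_i$ is sub-Gaussian with parameter $O(d^{-1/2})$. So $O(kd\log d)$ labels estimate all $d$ correlations to within $0.05/(d\sqrt k)$ with probability $1-o(1)$. This separates $S$ from its complement. ∎

### C.2 Proof of Theorem 4.2

Set

$$\gamma=\frac\rho{200},\qquad n=\lceil\gamma^{-2}\log(9/\epsilon)\rceil,\qquad\beta=\Big(\frac\epsilon{45n}\Big)^2,$$

$$m=\big\lceil(C/\rho)^{d+2}\log(6n/\epsilon)\big\rceil,\qquad\zeta=\frac\epsilon{12nm^2},\qquad\alpha=\frac{\beta\zeta^3}{64m},$$

where $C$ is a large absolute constant.

**Dynamics in one round.** Condition on the earlier rounds. The reweighted inputs still have a bounded density. Until the round ends, $|f|<1$. After rescaling time, each unit therefore follows $\dot\theta=\nabla J(\theta)$, where $J(\theta)=ab\,\mathbb E[y\,\sigma(\langle w,x\rangle)]$ under the reweighted distribution.

Put $r=\|\theta\|$ and $\lambda=J/r^3$. Since $J$ is homogeneous of degree three,

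$$\frac d{dt}\frac1r=-3\lambda,\qquad\dot\lambda=\frac{\|\nabla J\|^2-9J^2/r^2}{r^3}\ge0 .$$

So $1/r$ is concave. Either $r$ never increases, or it blows up at a finite time $\tau$. By scaling, $\tau$ is a function of the initial direction divided by the initial norm.

**Some unit blows up early.** The margin assumption survives reweighting. So some $u_l$ has $|\mathbb E[y\,\sigma(\langle u_l,x\rangle)]|\ge\rho$, and the maximum of $J$ on the unit sphere is at least $\rho/(3\sqrt3)\ge\rho/6$.

The function $J$ is 1-Lipschitz on the unit ball. By the choice of $m$, except with probability $\epsilon/(6n)$, some initial direction lies within $\rho/12$ of a maximizer. That unit has $\lambda(0)\ge\rho/12$, so it blows up by time $4/\rho$.

**The first unit to blow up is alone.** The initial norms are independent and uniform on $[1,2]$. So for $j\ne l$,

$$\Pr[\tau_j\le\tau_l\le(1+\zeta)\tau_j<\infty]\le2\zeta.$$

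Except with probability $\epsilon/(6n)$, this happens for no pair. Let $j$ be the first unit to blow up. For $l\ne j$ and $t\le\tau_j$, concavity gives

$$\frac1{r_l(t)}\ge\frac{1-t/\tau_l}2\ge\frac\zeta4.$$

Hence $\alpha\sum_{l\ne j}r_l^3\le\beta$ up to time $\tau_j$.

Since $|a_jb_j|\|w_j\|\ge J(\theta_j)\to\infty$, the round ends at some $T<\tau_j\le4/\rho$. At that time $|f|\le1$, and $f$ is uniformly within $\beta$ of a neuron $\pm\sigma(\langle v,\cdot\rangle)$ with $\|v\|\le1$.

Moreover $\alpha r_j(T)^3\ge1/2$, so $r_j(T)\ge4$. Then

$$3T\lambda_j(T)\ge\frac1{r_j(0)}-\frac1{r_j(T)}\ge\frac14,$$

which gives $\lambda_j(T)\ge\rho/48$. The reweighted correlation of the block is therefore at least $\rho/96-\beta\ge2\gamma$.

**All rounds.** Every round behaves as above, except with total probability $\epsilon/3$. In that case, $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives

$$\mathbb Ee^{-yF_i}\le(1-\gamma^2)\,\mathbb Ee^{-yF_{i-1}}.$$

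So $\Pr[yF_n\le1]\le e\,(1-\gamma^2)^n\le\epsilon/3$.

At stage $i$, the student applies Proposition 3.2 to $f=(F_i-F_{i-1})/\gamma$, using the labels $\tilde y=\tanh f(x)$. It adds the resulting neuron to its network $\hat F$ with weight $\gamma$. Then

$$\mathbb E|\hat F-F_n|\le15n\gamma\sqrt\beta\le\epsilon/3.$$

A mistake by $\hat F$ requires $yF_n\le1$ or $|\hat F-F_n|\ge1$. The expected error is therefore at most $\epsilon$. The student uses $2n\lceil\beta^{-2}\rceil$ inputs and $O(d)$ operations for each. ∎
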